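# DECENTRALIZATION WITHOUT CONVEXITY: HIERARCHICAL ARTIFICIAL GOODS IN INTEGER ECONOMIC MODELS

Claude

*Autonomous unpublished manuscript*

When production is indivisible, an optimal plan generally has no supporting prices. We consider $p$ divisions with arbitrary feasible sets which share $m$ resources. Profits and resource uses are integers between $0$ and $\Delta$, the central unit knows the problem, and the divisions follow its instructions. We show that a unique optimum can be decentralized exactly by common prices on profit, on the resources, and on $O(m\log p\Delta)$ artificial goods, each obtained from the preceding goods by rounding. Only a number of divisions polynomial in $m\log p\Delta$ must be given goals. A hierarchical ordering of the divisions removes the uniqueness assumption, at the cost of powers of $\log p$. In contrast, schemes in which divisions maximize profit less a charge on resource use, however nonlinear, can require messages of the same order of length as the whole plan.

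## 1. Introduction

A central unit which has found the optimal plan of an organization must still get the divisions to carry it out. It can send each division its part of the plan, but the instructions then grow in proportion to the organization, and no decision is left to the divisions. Prices are attractive because one short announcement guides any number of divisions, each of which uses its own knowledge to find out what to do.

Even in linear models the prices of Dantzig-Wolfe [11] are not enough for this purpose. Charnes-Clower-Kortanek [6] asked what must be added to obtain coherent decentralization, and proposed preemptive goals. Kydland [13] showed that in a linear model the total number of goals need not exceed the number of global constraints. He also gave a condition under which a hierarchical ordering of the divisions replaces the goals. Thus all but a few divisions of a large linear economy can be left autonomous.

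Kydland's argument counts basic variables, and it does not apply in the presence of indivisibilities, fixed costs or increasing returns. For such models Gomory-Baumol [12] attached prices to cutting planes and interpreted them as prices of artificial goods. The resulting duality theory was developed by Wolsey [18] and Blair-Jeroslow [5], but it gives no polynomial bound on the number of these goods. O'Neill et al. [15] obtain exact support by adding a price for every integer variable. The Shapley-Folkman theorem, as used by Starr [16], gives an approximate equilibrium only. The proximity theorem of Cslovjecsek et al. [9] bounds the distance from the convexified optimum to an exact one, but the bound is exponential in the number of global constraints.

Cummings et al. [10] measured the length of the central unit's announcement in bits and called it coordination complexity. For convex problems they obtained nearly feasible and nearly optimal plans from an announcement whose length is the number of global constraints times a logarithmic factor. We know of no earlier bound for the exact optimum of a general integer model which is polynomial in the number of resources and in the logarithms of the other parameters.

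In this paper we show that the autonomy of all but a few divisions does not depend on convexity. Let $p$ divisions share $m$ resources, let all divisional profits and resource uses be integers between $0$ and $\Delta$, and let $L$ be a number of order $m\log p\Delta$, defined in §2. No assumption is made about the shape of the feasible sets or the profit functions. We prove the following.

(i) If the optimum is unique, there are fewer than $2L$ artificial goods and one common price vector under which all but $O(L^9)$ divisions strictly prefer their part of it (Theorem 1).

(ii) Without uniqueness, the same holds for some optimum, with $L$ replaced by $O(L\log p)$, if each division also uses its place in an arbitrary ordering (Theorem 2).

(iii) The artificial goods are computed from profit as well as from resource use, and this cannot be avoided. If the divisions maximize profit less a charge on resource use, the announcement may need order $p\log\Delta$ bits when $\Delta\geqq(p+1)^2$. This is so even with one resource, and even when goals and Kydland's ordering are allowed (Theorem 3).

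(iv) If the form of the instructions is unrestricted, $O(L^3)$ bits suffice, and a quadratic dependence on $m$ is in general necessary (Theorem 4).

These results concern the delegation of a plan which the central unit already knows. Finding or verifying an optimal plan is a different task, for which Nisan-Segal [14] showed that communication exponential in $m$ can be necessary. As in [10] and [13], the divisions are assumed to solve the problems assigned to them.

The two main theorems are proved in §2. Their use in central planning and the bounds (iii) and (iv) are the subject of §3. Examples follow in §4, and §5 concludes.

## 2. Hierarchical Artificial Goods

The master problem is

$$\text{(M)}\qquad \text{maximize}\ \sum_{j=1}^p c_j(x_j)\qquad\text{s. t.}\quad \sum_{j=1}^p C_j(x_j)=d,\qquad x_j\in X_j,\quad j=1,\dots,p,$$

where $p\geqq2$, the sets $X_j$ are arbitrary, and $C_j(x_j)$ is a vector of $m\geqq1$ resource uses. We assume that (M) is feasible. We call $y_j(x_j)=(c_j(x_j),C_j(x_j))$ the *result* of division $j$, and assume that all results lie in

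$$B=\{0,1,\dots,\Delta\}^n,\qquad n=m+1,\quad \Delta\geqq1.$$

Let $Y_j\subseteq B$ be the set of results attainable by division $j$. A *selection* is a list $(y_1,\dots,y_p)$ with $y_j\in Y_j$, and its *total* is $\sum_jy_j$. Any plan with the same total as an optimal plan is feasible and optimal.[^1] A selection is *isolated* if no other selection has the same total. In particular, the results of a unique optimal plan form an isolated selection.

Logarithms are to the base 2, and juxtaposition of vectors denotes the inner product. Put

$$N=(p\Delta+1)^n,\qquad L=\lceil\log N\rceil+2 .$$

Then $L\geqq4$ and $2^{-L}\leqq1/(4N)$.

*Definition 1.* A *hierarchy of $k$ artificial goods* is a map $\Phi=\Phi_k$ on $B$ constructed by

$$\Phi_0(y)=y,\qquad g_t(y)=\lfloor\rho_t\Phi_{t-1}(y)+\beta_t\rfloor,\qquad\Phi_t(y)=(\Phi_{t-1}(y),g_t(y)),\qquad t=1,\dots,k,$$

where $\beta_t$ and the components of the vector $\rho_t$ lie in $[0,1)$.

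Given a hierarchy and a vector $v$ of $n+k$ prices, the divisional problems are

$$(\text{P}_j)\qquad\text{maximize}\quad v\,\Phi(y_j(x_j))\qquad\text{s. t.}\quad x_j\in X_j .$$

Every division evaluates its result by the same index $v\Phi$.

*Definition 2.* The pair $(\Phi,v)$ *decentralizes* a selection $(\bar y_1,\dots,\bar y_p)$ *with $K$ goals* if $\bar y_j$ is the unique maximizer of $v\Phi$ on $Y_j$ for all but at most $K$ divisions. Each remaining division is sent $\bar y_j$ as its goal.

Fix a selection $(\bar y_1,\dots,\bar y_p)$. A *move* of division $j$ is a pair $a=(j,y)$ with $y\in Y_j$ and $y\neq\bar y_j$. Let $A_j$ be the set of these moves, and write

$$\delta_a=y-\bar y_j,\qquad\Phi[a]=\Phi(y)-\Phi(\bar y_j).$$

Let $J$ be the set of divisions which have not been given goals. Denote by $Z(\Phi,J)$ the set of vectors $z=(z_a)\geqq0$, indexed by all moves, such that

$$\sum_az_a\Phi[a]=0,\qquad\sum_{a\in A_j}z_a\leqq1\quad(j\in J),\qquad\sum_{a\in A_j}z_a=0\quad(j\notin J).\tag{1}$$

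These are the fractional exchanges which leave the totals of all goods unchanged. The set $Z(\Phi,J)$ is a polytope containing $0$, and it can only shrink when goods are added or divisions are removed from $J$. Each of its points satisfies $\sum_az_a\delta_a=0$.

Fractional exchanges are the obstacle to strictly supporting prices. The first lemma shows how artificial goods remove them.

**LEMMA 1.** *Let $h=(h_a)$ be an integer vector with $hz\leqq K$ for all $z\in Z(\Phi,J)$. One can add one artificial good to $\Phi$ and remove at most $K$ divisions from $J$ so that, for the resulting $\Phi'$ and $J'$ and some vector $v$,*

$$v\,\Phi'[a]\geqq h_a\qquad\text{for all }a\in A_j,\ j\in J'.\tag{2}$$

*In particular, $hz\leqq0$ for all $z\in Z(\Phi',J')$.*

PROOF. By linear programming duality there are a vector $\gamma$ and numbers $u_j\geqq0$ with $\sum_{j\in J}u_j\leqq K$ and

$$\gamma\,\Phi[a]+u_j\geqq h_a,\qquad a\in A_j,\ j\in J.$$

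For $\beta\in[0,1)$, remove division $j$ if the fractional part of $\gamma\Phi(\bar y_j)+\beta$ is less than $u_j$. When $\beta$ is uniformly distributed, this has probability at most $u_j$. We can therefore fix a $\beta$ which removes at most $K$ divisions.

For a move $a=(j,y)$ of a remaining division,

$$\gamma\Phi(y)+\beta\ \geqq\ \gamma\Phi(\bar y_j)+\beta-u_j+h_a\ \geqq\ \lfloor\gamma\Phi(\bar y_j)+\beta\rfloor+h_a.$$

The right side is an integer, so the left side may be rounded down. Write $\gamma=\gamma_0+\rho$, where $\gamma_0$ is integral and the components of $\rho$ lie in $[0,1)$, and add the good $g=\lfloor\rho\Phi+\beta\rfloor$. Since $\Phi$ is integer valued, $\lfloor\gamma\Phi+\beta\rfloor=\gamma_0\Phi+g$. Hence (2) holds with $v=(\gamma_0,1)$. Multiplying (2) by $z_a$ and summing gives the last assertion. Q.E.D.

If all fractional exchanges have small total weight $\sum_az_a$, Lemma 1 with $h_a=1$ gives the desired prices. Otherwise some large fractional exchange cannot be realized by actual moves, and we shall show that the reason is an approximate congruence satisfied by the moves. Each such congruence can be removed with two artificial goods, and fewer than $L$ of them will be met.

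Let $\Theta$ be the group of vectors in $[0,1)^n$ whose components are multiples of $1/(p\Delta+1)$, with addition modulo 1. It has $N$ elements. A *gauge* is a function $\nu\geqq0$ on $\Theta$ with

$$\nu(0)=0,\qquad \nu(-\theta)=\nu(\theta),\qquad \nu(\theta+\theta')\leqq\nu(\theta)+\nu(\theta').$$

The next lemma is a form of the standard bound on the size of a dissociated set; see [17].

**LEMMA 2.** *Let $\nu_1,\dots,\nu_T$ be gauges, let $\theta_1,\dots,\theta_T\in\Theta$, and let $s>0$. If $\nu_t(\theta_t)>Ls$ for all $t$, and $\nu_t(\theta_k)\leqq s$ whenever $k>t$, then $T<L$.*

PROOF. Suppose $T\geqq L$. Since $2^L>N$, two different sets of indices in $\{1,\dots,L\}$ give the same sum of the $\theta_k$. Let $t$ be the first index belonging to only one of them. Then $\theta_t$ is a combination of $\theta_{t+1},\dots,\theta_L$ with coefficients $0$ or $\pm1$. Hence $\nu_t(\theta_t)\leqq Ls$, a contradiction. Q.E.D.

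We use two kinds of gauges. For $z\geqq0$ put

$$\chi_a(\theta)=\exp(2\pi i\,\theta\delta_a),\qquad\psi_z(\theta)=\sum_az_a(1-\chi_a(\theta)).$$

Then

$$\sum_az_a|1-\chi_a(\theta)|^2=2\operatorname{Re}\psi_z(\theta),\tag{3}$$

$$\psi_z(\theta+\theta')=\psi_z(\theta)+\psi_z(\theta')-\sum_az_a(1-\chi_a(\theta))(1-\chi_a(\theta')).$$

By (3) and the Cauchy-Schwarz inequality, the last sum has modulus at most $2|\psi_z(\theta)\psi_z(\theta')|^{1/2}$. Therefore $|\psi_z|^{1/2}$ is a gauge.[^2] We call $\theta$ *resonant* for $Z=Z(\Phi,J)$ if

$$|\psi_z(\theta)|\leqq D\quad\text{for all }z\in Z,\qquad\text{where }D=100L^4 .$$

For the second kind, call a move *active* in $Z$ if $z_a>0$ for some $z\in Z$. A *lift* of $\theta$ is a real vector $\lambda=(\lambda_a)$ such that $\lambda_a-\theta\delta_a$ is an integer for all $a$, and $\lambda z=0$ for all $z\in Z$. One lift is $\lambda_a=\theta\delta_a$. Define

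$$\mu_Z(\theta)=\min_{\lambda\text{ a lift of }\theta}\ \ \max_{a\text{ active in }Z}|\lambda_a|,$$

where an empty maximum is zero. The minimum is attained because all $\lambda_a$ are multiples of $1/(p\Delta+1)$. Lifts can be added and negated, so $\mu_Z$ is a gauge. It does not increase when $Z$ shrinks.

The following lemma is the only step which uses isolation.[^3]

**LEMMA 3.** *Suppose that $(\bar y_1,\dots,\bar y_p)$ is isolated, and that $\mu_Z(\theta)\leqq1/(13L)$ for every $\theta$ which is resonant for $Z=Z(\Phi,J)$. Then $\sum_az_a\leqq4L$ for all $z\in Z$.*

PROOF. Suppose that $z^0\in Z$ has $\sum_az^0_a>4L$. We construct a random selection which, with positive probability, differs from the given one and has the same total.

*Step 1: the random selection.* Choose $z^1,z^2,\dots\in Z$ as follows. Suppose that $z^1,\dots,z^{t-1}$ have been chosen, and that some nonresonant $\theta_t$ satisfies $|\psi_{z^k}(\theta_t)|\leqq100L^2$ for $1\leqq k<t$. Then choose $z^t$ with $|\psi_{z^t}(\theta_t)|>D$. Lemma 2, with $\nu_t=|\psi_{z^t}|^{1/2}$ and $s=10L$, shows that this stops after $T<L$ steps. At that point

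$$\text{every nonresonant }\theta\text{ has }|\psi_{z^t}(\theta)|>100L^2\text{ for some }t\in\{1,\dots,T\}.\tag{4}$$

Let $\tau_1,\dots,\tau_T$ be independent, each with density $(2L+1)\binom{2L}{L}\tau^L(1-\tau)^L$ on $[0,1]$. Put

$$z=\frac14z^0+\frac1{4L}\sum_{t=1}^T\tau_tz^t .$$

Then $z\in Z$, and $\sum_{a\in A_j}z_a\leqq\frac12$ for every $j$. Given $z$, let the divisions act independently. Division $j$ makes the move $a\in A_j$ with probability $z_a$, and otherwise stays at $\bar y_j$. Let $S$ be the resulting change in the total. The conditional expectation of $\exp(2\pi i\,\theta S)$ given $z$ is

$$F(\theta)=\prod_j\Big(1-\sum_{a\in A_j}z_a(1-\chi_a(\theta))\Big).$$

We shall prove that

$$\operatorname{Re}\,\mathbf E F(\theta)\geqq-2^{-L}\qquad\text{for every }\theta\in\Theta.\tag{5}$$

*Step 2: nonresonant $\theta$.* Take $t$ from (4), and put $\psi=\psi_{z^t}(\theta)/(4L)$, so that $|\psi|>25L$. Fix all $\tau_k$ with $k\ne t$. As a function of $\tau=\tau_t$, the quantity $F(\theta)$ is a polynomial

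$$f(\tau)=\prod_j(1-\alpha_j-\tau\omega_j),\qquad\sum_j\omega_j=\psi .$$

Here $\alpha_j$ and $\omega_j$ are nonnegative combinations of the numbers $1-\chi_a(\theta)$, $a\in A_j$, with total weights at most $\frac12$ and $\frac14$ respectively. By the Cauchy-Schwarz inequality and (3),

$$|\alpha_j|^2\leqq\operatorname{Re}\alpha_j,\qquad|\omega_j|^2\leqq\tfrac12\operatorname{Re}\omega_j .$$

For complex $\zeta$ we have $|1-\zeta|\leqq\exp(-\operatorname{Re}\zeta+\frac12|\zeta|^2)$. Also $\frac12|\alpha_j+\tau\omega_j|^2\leqq|\alpha_j|^2+|\tau|^2|\omega_j|^2$. Hence, for all complex $\tau$,

$$|f(\tau)|\leqq\exp\big(-\operatorname{Re}(\tau\psi)+\tfrac12|\tau|^2\operatorname{Re}\psi\big).\tag{6}$$

The expectation of $f(\tau_t)$ is the integral of a polynomial from $0$ to $1$, so we may change the path of integration. Use the path

$$\tau=s\pm i\eta,\qquad\eta=\min(s,1-s),\qquad0\leqq s\leqq1,$$

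with the sign chosen so that $\operatorname{Re}(\tau\psi)=s\operatorname{Re}\psi+\eta|\operatorname{Im}\psi|$. The path has length $\sqrt2$, and on it $|\tau|^2\leqq s$ and $|\tau(1-\tau)|\leqq\sqrt2\,\eta$. Since $\operatorname{Re}\psi\geqq0$ and $s\geqq\eta$, (6) gives $|f(\tau)|\leqq e^{-\eta|\psi|/2}$.

For $L\geqq4$ we have $\sqrt2(2L+1)\binom{2L}{L}\leqq8^L$. Consequently

$$|\mathbf Ef(\tau_t)|\leqq8^L\max_{\eta\geqq0}\,(\sqrt2\,\eta)^Le^{-\eta|\psi|/2}=\Big(\frac{16\sqrt2\,L}{e|\psi|}\Big)^L\leqq2^{-L}.$$

Averaging over the other $\tau_k$ proves (5) in this case.

*Step 3: resonant $\theta$.* By hypothesis, $\theta$ has a lift $\lambda$ with $|\lambda_a|\leqq1/(13L)$ for all active moves. Condition on $z$. Let $\xi_j=2\pi\lambda_a$ if division $j$ makes the move $a$, and $\xi_j=0$ if it stays. Then $\sum_j\mathbf E\xi_j=2\pi\lambda z=0$, and so

$$F(\theta)=\prod_j\varphi_j,\qquad\varphi_j=\mathbf E\exp\big(i(\xi_j-\mathbf E\xi_j)\big).$$

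Only active moves occur, so $|\xi_j-\mathbf E\xi_j|\leqq4\pi/(13L)<1/L$. If $V_j$ is the variance of $\xi_j$, then $V_j\leqq1/16$, and Taylor's formula gives

$$|\varphi_j-1+\tfrac12V_j|\leqq V_j/(6L).$$

It follows that $|\varphi_j|\leqq e^{-V_j/3}$, that $\operatorname{Re}\varphi_j\geqq\frac12$, and that $|\arg\varphi_j|\leqq V_j/(3L)$. If $\sum_jV_j\leqq3L$, then $|\arg F(\theta)|\leqq1$, and $F(\theta)$ has positive real part. Otherwise $|F(\theta)|\leqq e^{-L}$. Averaging over $z$ completes the proof of (5).

*Step 4: the contradiction.* Every component of $S$ has absolute value at most $p\Delta$. Thus $S$ vanishes modulo $p\Delta+1$ only if $S=0$. Fourier inversion, together with $F(0)=1$ and (5), gives

$$\Pr(S=0)=\frac1N\sum_{\theta\in\Theta}\mathbf EF(\theta)\geqq\frac{1-N2^{-L}}N\geqq\frac3{4N}.$$

On the other hand $\sum_az_a>L$ always, so the probability that no division moves is at most $e^{-L}<1/(4N)$. Hence a different selection has the same total, contrary to isolation. Q.E.D.

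We can now prove the two main theorems.

**THEOREM 1.** *Let $n\geqq1$, let $Y_1,\dots,Y_p$ be any subsets of $\{0,\dots,\Delta\}^n$, and let $(\bar y_1,\dots,\bar y_p)$ be an isolated selection. There are a hierarchy $\Phi$ of fewer than $2L$ artificial goods and a price vector $v$ which decentralize this selection with $4400L^9$ goals. The prices and the coefficients of the hierarchy can be taken to be rational numbers of $O(L^2)$ bits each.*

PROOF. Put $\varepsilon=1/(13L)$. Begin with no artificial goods and $J=\{1,\dots,p\}$. As long as some $\theta$ is resonant for the current polytope $Z$ and has $\mu_Z(\theta)>\varepsilon$, perform the following round.

Write $\theta\delta_a=r_a+\lambda_a$, with $r_a$ an integer and $|\lambda_a|\leqq\frac12$. Let $b_a=1$ if $|\lambda_a|>\varepsilon/L$, and $b_a=0$ otherwise. For $|s|\leqq\frac12$ we have

$$1-\cos2\pi s\geqq8s^2,\qquad|2\pi s-\sin2\pi s|\leqq21s^2 .$$

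The real and imaginary parts of $\psi_z(\theta)$ therefore give, for every $z\in Z$,

$$\sum_az_a\lambda_a^2\leqq\frac D8,\qquad|\lambda z|\leqq\frac{D+21D/8}{2\pi}\leqq D .$$

The first inequality implies $bz\leqq169L^4D/8$. Since $\sum_az_a\delta_a=0$, we also have $rz=-\lambda z$. The two integer vectors $b+r$ and $b-r$ thus satisfy

$$(b\pm r)z\leqq22L^4D=2200L^8\qquad\text{for all }z\in Z.$$

Apply Lemma 1 first to $b+r$ and then to $b-r$; the second bound remains valid on the smaller polytope. This adds two goods and removes at most $4400L^8$ divisions. On the new polytope $Z'$ we have $bz\pm rz\leqq0$. Since $bz\geqq0$, it follows that $bz=rz=0$. Thus $\lambda$ is a lift of $\theta$ for $Z'$, and no move with $b_a=1$ is active in $Z'$. Therefore

$$\mu_{Z'}(\theta)\leqq\varepsilon/L,\tag{7}$$

and the round is complete.

Let $Z_t$ be the polytope at the start of round $t$, and $\theta_t$ the element treated in it. Then $\mu_{Z_t}(\theta_t)>\varepsilon$, while (7) gives $\mu_{Z_t}(\theta_k)\leqq\varepsilon/L$ for $k<t$. Apply Lemma 2, with $s=\varepsilon/L$, to any initial sequence of rounds taken in reverse order. It shows that there are at most $L-1$ rounds.

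When the rounds stop, Lemma 3 gives $\sum_az_a\leqq4L$ on the current polytope. Apply Lemma 1 once more, with $h_a=1$ for all $a$, and change the sign of the vector in (2). We obtain $\Phi$ and $v$ such that every remaining division satisfies

$$v\Phi(\bar y_j)\geqq v\Phi(y)+1\qquad\text{for all }y\in Y_j,\ y\ne\bar y_j.\tag{8}$$

There are at most $2L-1$ artificial goods, and at most $4400L^8(L-1)+4L\leqq4400L^9$ divisions have been removed.

It remains to bound the coefficients. By Definition 1, $g_t(y)$ lies between zero and the sum of the components of $\Phi_{t-1}(y)$. All components of $\Phi$ are therefore at most $2^{2L}n\Delta\leqq2^{3L}$. For each $t$, consider the linear inequalities

$$q\,g_t(y)\leqq\rho'\Phi_{t-1}(y)+\beta'\leqq q\,g_t(y)+q-1,\qquad y\in B,\tag{9}$$

in the unknowns $(\rho',\beta',q)$, with $\beta'$ and all components of $\rho'$ required to lie between $0$ and $q-1$. They are satisfied by $(q\rho_t,q\beta_t,q)$ for large $q$. Conversely, any solution gives coefficients $\rho'/q$ and $\beta'/q$ which define the same good on $B$.

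The system has $O(L)$ unknowns and integer coefficients of $O(L)$ bits. By Cramer's rule it has a rational solution with $O(L^2)$ bits per component. The same argument applies to (8), regarded as a system in $v$. Q.E.D.

A common index cannot make two identical divisions choose different results, although every optimal plan may require this. Following Kydland, we resolve the ties by an ordering. Here any ordering will serve, and the divisions need not observe one another.

Number the divisions $1,\dots,p$, put $\ell=\lceil\log p\rceil$, and let $e_1(j),\dots,e_\ell(j)$ be the binary digits of $j-1$, the least significant first. Define the *ranked result* of division $j$ by

$$R_j(y)=(y,\ e_1(j)y,\ \dots,\ e_\ell(j)y).$$

**THEOREM 2.** *Consider any feasible problem* (M) *with results in $B$, and any ordering of its divisions. Put $L'=(\ell+1)L$. There are a hierarchy $\Phi$ of fewer than $2L'$ artificial goods on ranked results, a price vector $v$, and goals for at most $4400(L')^9$ divisions, with the following property. If these divisions meet their goals, and every other division chooses any maximizer of $v\Phi(R_j(y_j(x_j)))$ on $X_j$, the resulting plan is feasible and optimal for* (M). *The whole announcement takes $O((L')^{10})$ bits.*

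PROOF. Among the selections with the total of a given optimal plan, take one for which the vector

$$(w_1,\dots,w_\ell),\qquad w_k=\sum_je_k(j)y_j,$$

is lexicographically smallest. We show that it is unique.

A block of level $k$ is a set of divisions of the form $\{j:t2^k<j\leqq(t+1)2^k\}$, with $t$ an integer. We claim that, for each block of level $k$ and each total attainable by the block, only one selection on the block has this total and minimizes $(w_1,\dots,w_k)$. Here the sums are taken over the block.

This is clear for $k=0$. For $k\geqq1$, the vector $w_k$ is the total of the second half of the block, which may be empty. Two minimizers therefore have the same total on each half. On each half, both must minimize $(w_1,\dots,w_{k-1})$ for that total, since otherwise replacing the selection on that half would lower the vector for the whole block. By induction they coincide. The case $k=\ell$ is the required uniqueness.

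The total of the ranked results is $(\sum_jy_j,w_1,\dots,w_\ell)$. The chosen selection is therefore isolated with respect to the sets $R_j(Y_j)\subseteq\{0,\dots,\Delta\}^{n(\ell+1)}$. Apply Theorem 1 to these sets, for which its parameter $L$ is at most $L'$. The hierarchy and the prices take $O((L')^4)$ bits. Each goal, with the number of its division, takes $O(L)$ bits. Q.E.D.

It is useful to compare these goods with those of Gomory-Baumol. Their cutting planes must be valid for all feasible plans, because their prices are meant to prove optimality. Our goods need not have the same total in all feasible plans, and our prices prove nothing about optimality. They only guide choices. This freedom is what permits the shifted rounding in Lemma 1, and it explains why there is no conflict with the lower bound of [14].

## 3. Application in Central Planning

To use Theorem 1 or Theorem 2, the central unit publishes the hierarchy, the prices and the goals. A division without a goal then solves one problem involving only its own technology. Suppose that this technology is described by a mixed-integer linear program. Each artificial good adds one integer variable and the two linear inequalities (9), and the added constraints are triangular in the new variables. The divisional problem thus remains a mixed-integer linear program.

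Models with real-valued data are covered to any desired accuracy.

**COROLLARY.** *Let the sets $X_j$ be arbitrary, and let profits and resource uses be real numbers in $[0,1]$. For any plan and any $\epsilon\in(0,1)$, an announcement of the form in Theorem 2, applied to rounded results, induces a plan whose total profit and total use of each resource are within $\epsilon$ of those of the given plan. Its length is polynomial in $m$ and $\log(p/\epsilon)$.*

PROOF. Put $\Delta=\lceil p/\epsilon\rceil$. Each division multiplies its results by $\Delta$ and rounds down. The proof of Theorem 2 applies to any attainable total, so the rounded total of the given plan can be reproduced exactly. In the original units, the sum of the rounding errors of either plan lies in $[0,p/\Delta)$ in every component. Q.E.D.

The index $v\Phi$ has one unusual feature: profit enters the rounding operations. A planner might prefer the customary form, in which a division maximizes its profit less a charge for the resources it uses. We now show that short instructions of that form do not exist in general. The number of bits of a scheme means the logarithm of the number of its possible messages.

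In a *charge scheme*, the message and $d$ determine an ordering of the divisions and a charge function for each division. This is an arbitrary function of the division's resource use, with values in $\mathbb R\cup\{+\infty\}$. It may also depend on the choices of all preceding divisions. The scheme *succeeds* on a problem if there is an optimal plan in which every division has a finite charge and maximizes profit less charge. Ties are thus resolved in favor of the central unit. Nonlinear and individual prices on resources are included. Preemptive goals and Kydland's constraints on remaining resources are included by means of infinite charges.

**THEOREM 3.** *Let $m=1$ and $\Delta\geqq p+1$. A charge scheme which succeeds on every feasible problem* (M) *with results in $B$ needs at least*

$$p\log\frac{\Delta}{p+1}-\log p\Delta$$

*bits.*

PROOF. For $t\in\{1,\dots,\Delta\}$ define

$$c^t(x)=\begin{cases}0,&x<t,\\ p,&x=t,\\ p+1,&x>t.\end{cases}$$

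Let division $j$ use $x_j\in\{0,\dots,\Delta\}$ units of the resource and earn $c^{t_j}(x_j)$. Put $d=\sum_jt_j$. The plan $x_j=t_j$ earns $p^2$. Any other feasible plan has $x_j<t_j$ for some $j$, and earns at most $(p-1)(p+1)$. The optimum is therefore unique.

Fix a charge function $G$. Say that it supports $t$ if $G(t)$ is finite and $t$ maximizes $c^t-G$. If it supports both $t$ and $t'>t$, the two optimality conditions give

$$1\leqq G(t')-G(t)\leqq p .$$

Hence $G$ supports at most $p+1$ values.

Some value of $d$ is shared by at least $\Delta^p/(p\Delta)$ lists $(t_1,\dots,t_p)$. Fix this $d$ and a message. On a list where the message succeeds, the values $t_j$ of the preceding divisions determine the charge of the next division, and so leave at most $p+1$ possibilities for its value. One message therefore succeeds on at most $(p+1)^p$ lists, and the bound follows. Q.E.D.

For $\Delta\geqq(p+1)^2$ the bound is at least $\frac12p\log\Delta-\log p\Delta$, while dictating every quantity takes about $p\log\Delta$ bits. For the same problems, Theorem 1 needs a number of bits polynomial in $\log p\Delta$.

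Finally, we may ask how short the announcement can be when its form is unrestricted. Let $\kappa$ be the least number of bits of a scheme which produces an optimal plan for every feasible problem (M) with results in $B$. Each division acts only on the message, its own number and its own data. The upper bound below adapts the halving argument of Alon-Hanneke-Holzman-Moran [3] for partial concept classes. It has a better exponent than Theorem 2, but it provides no prices, and its decoding rule involves a search through all possible problems.

**THEOREM 4.** *We have $\kappa=O(L^3)$. If $r=\lfloor m/2\rfloor\geqq1$, $p\geqq r$ and $\Delta\geqq r$, then*

$$\kappa\geqq\tfrac12r^2\log(\Delta/r)-r\log(\Delta+1).$$

PROOF. *Upper bound.* For each problem fix the total of an optimal plan, and let $(\bar y_1,\dots,\bar y_p)$ be the lexicographically first selection with this total. A *question* is a pair $(j,\{y,y'\})$ with $y\ne y'$ in $B$, and its possible answers are $y$ and $y'$. A problem answers $(j,\{\bar y_j,y\})$ by $\bar y_j$ whenever $y\in Y_j\setminus\{\bar y_j\}$. It leaves all other questions unanswered. The number $Q$ of questions satisfies $\log(Q+1)=O(L)$.

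A family $H$ of problems *shatters* a set of questions if every combination of answers to them is given by some member of $H$. Let $s(H)$ be the number of sets it shatters.

Two different questions with the same $j$ can both be answered only by their common element. The questions in a shattered set therefore concern different divisions. Moreover, two different combinations of answers have different sums. Otherwise a problem giving the lexicographically later combination could substitute the earlier one, since both elements of an answered pair belong to $Y_j$. This would contradict the choice of its selection. There are at most $N$ sums, so a shattered set has at most $\log N$ members. Thus $s(H)\leqq(Q+1)^L$.

For a given question, let $H'$ and $H''$ consist of the members of $H$ giving the two respective answers. A set shattered by either subfamily omits this question and is shattered by $H$. If it is shattered by both, it is also shattered by $H$ after the question is added. Hence $s(H)\geqq s(H')+s(H'')$.

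The central unit starts with the family $H$ of all problems and goes through the questions in a fixed order. For each question it guesses the answer whose subfamily has the larger value of $s$, breaking ties by a fixed rule. If the true problem gives the opposite answer, it records the question and replaces $H$ by the subfamily giving that answer. Otherwise it leaves $H$ unchanged.

Each record at least halves $s(H)$. The true problem remains in $H$, so $s(H)\geqq1$. There are therefore $O(L^2)$ records, of $O(L)$ bits each. From them the divisions can repeat the procedure and obtain answers which agree with every answer of the true problem. Then $\bar y_j$ is the only member of $Y_j$ which wins against all the others.

*Lower bound.* Put $q=\lfloor\sqrt{\Delta/r}\rfloor$. Squared lengths and inner products of vectors in $\{0,\dots,q\}^r$ are at most $\Delta$. Hence some set $X$ of at least $(q+1)^r/(\Delta+1)$ of these vectors consists of vectors of equal length.

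Take any $s_1,\dots,s_r\in X$. Division $j\leqq r$ chooses $x_j\in X$ and uses the resource vector

$$(x_j,\ s_1x_j,\ \dots,\ s_{j-1}x_j,\ 0,\dots,0).$$

The other divisions use nothing, and all profits are zero. Let $d$ be the total use when $x_j=s_j$ for all $j\leqq r$.

The totals of the first $r$ resources and of resource $r+k$ determine $\sum_{j\leqq k}s_kx_j$. By induction on $k$, every feasible plan has $s_kx_k=s_ks_k$, and therefore $x_k=s_k$. The feasible plan is thus unique.

The data of division $j$ depend only on $s_1,\dots,s_{j-1}$. If two different lists had the same message, the first division at which they differ would have to act differently on the same information. So at least $|X|^r$ messages are needed. Since $q+1>\sqrt{\Delta/r}$, the bound follows. Q.E.D.

In particular, let $p\geqq m$ and $\Delta\geqq m^2$ both be bounded by a fixed power of $m$. For large $m$, the information needed for exact decentralization then lies between the orders $m^2\log m$ and $m^3\log^3m$.

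## 4. Numerical Examples

1\. The first example shows an artificial good removing a congruence. There are 200 divisions and one resource, and all profits are zero. Division $j$ can use the amount $t_j\geqq1001$ or one other amount, which is $t_j+1000$ for $j\leqq100$ and $t_j-1001$ for $j>100$. Let $d=\sum_jt_j$. Since 1000 and 1001 are relatively prime, the amounts $t_j$ form the only feasible plan.

A common price on the resource sends 100 divisions the wrong way if it is nonzero, and leaves all of them indifferent if it is zero. Without artificial goods, at least 100 goals are therefore needed. Now choose $s\in\{0,\dots,2000\}$ so that no $2t_j+s$ is divisible by 2001. At most 200 values are excluded. For resource use $x$ put

$$g(x)=\Big\lfloor\frac{2x+s}{2001}\Big\rfloor,\qquad v\Phi=2x-2001\,g(x).$$

Apart from a constant, the index is the remainder of $2x+s$ modulo 2001. Either kind of move lowers it by exactly 1. One artificial good thus replaces all the goals.

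2\. Consider the problems in the proof of Theorem 3, with $p=999$ and $\Delta=10^6$. Any charge scheme for them needs more than 9,900 bits. With profit $c$ and resource use $x$, put

$$g=\lfloor c/999\rfloor,\qquad v\Phi=(10^6+1)\,g-x .$$

The artificial good equals 1 exactly when $x\geqq t_j$, so every division chooses $x=t_j$. A single index serves the whole family, and no goals are needed.

3\. The last example shows that the goals cannot be omitted from Theorem 1. Let $n=1$, $q=2(p-1)$, $\Delta=2q$ and $I=\{q+1,\dots,2q\}$. Take any set $T=\{t_1,\dots,t_{p-1}\}$ of $p-1$ elements of $I$, and put

$$Y_j=\{0,t_j\}\quad(j<p),\qquad Y_p=\{0\}\cup(I\setminus T).$$

The selection $(t_1,\dots,t_{p-1},0)$ is isolated. Indeed, one of the first $p-1$ divisions can release only an amount in $T$, and two or more release more than $2q$.

A common index which works without goals must rank the members of $T$ above $0$, and the other members of $I$ below $0$. It therefore determines $T$, and for some $T$ its description needs at least $\log\binom{q}{p-1}\geqq p-1$ bits. For large $p$ this exceeds the $O(L^4)=O(\log^4p)$ bits taken by the hierarchy and prices of Theorem 1. If the last division is given a goal, however, the index $v\Phi(y)=y$ suffices.

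## 5. Conclusion

In linear models, prices and a few goals are enough to delegate an optimal plan. We have shown that this remains true for arbitrary technologies with bounded integer results, once a short hierarchy of artificial goods is priced along with profit and the resources. An ordering of the divisions deals with multiple optima. The numbers of goods, goals and bits are all polynomial in $m\log p\Delta$. No such bound is possible if the divisions are required to maximize profit less a charge on resource use.

The bound on the number of goals is asymptotic. Its exponent has not been optimized, and it is informative only when the number of divisions is very large relative to $L$. We have not shown that the central unit can compute its announcement efficiently, or that the divisions have an incentive to follow it. The least number of goals in Theorem 1, and the gap between the quadratic and cubic bounds in Theorem 4, remain open.

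## References

1. AGRAWAL, M., GURJAR, R., KORWAR, A. AND SAXENA, N., "Hitting-Sets for ROABP and Sum of Set-Multilinear Circuits," *SIAM Journal on Computing*, 44 (2015), 669–697.
2. ALON, N. AND FREIMAN, G., "On Sums of Subsets of a Set of Integers," *Combinatorica*, 8 (1988), 297–306.
3. ALON, N., HANNEKE, S., HOLZMAN, R. AND MORAN, S., "A Theory of PAC Learnability of Partial Concept Classes," *Proceedings of FOCS*, 2021; arXiv:2107.08444.
4. BERG, C. AND FORST, G., *Potential Theory on Locally Compact Abelian Groups*, Springer, Berlin, 1975.
5. BLAIR, C. E. AND JEROSLOW, R. G., "The Value Function of an Integer Program," *Mathematical Programming*, 23 (1982), 237–273.
6. CHARNES, A., CLOWER, R. W. AND KORTANEK, K. O., "Effective Control Through Coherent Decentralization with Preemptive Goals," *Econometrica*, 35 (1967), 294–320.
7. CHEN, L., MAO, Y. AND ZHANG, G., "Subset Sum and Integer Programming Feasibility Test in Near-Optimal Time," arXiv:2610.12953, 2026.
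8. CONLON, D., FOX, J. AND PHAM, H. T., "Homogeneous Structures in Subset Sums and Non-Averaging Sets," arXiv:2311.01416, 2023.
9. CSLOVJECSEK, J., EISENBRAND, F., HUNKENSCHRÖDER, C., ROHWEDDER, L. AND WEISMANTEL, R., "Block-Structured Integer and Linear Programming in Strongly Polynomial and Near Linear Time," *Proceedings of SODA*, 2021; arXiv:2002.07745.
10. CUMMINGS, R., LIGETT, K., RADHAKRISHNAN, J., ROTH, A. AND WU, Z. S., "Coordination Complexity: Small Information Coordinating Large Populations," *Proceedings of ITCS*, 2016; arXiv:1508.03735.
11. DANTZIG, G. B. AND WOLFE, P., "Decomposition Principle for Linear Programs," *Operations Research*, 8 (1960), 101–111.
12. GOMORY, R. E. AND BAUMOL, W. J., "Integer Programming and Pricing," *Econometrica*, 28 (1960), 521–550.
13. KYDLAND, F., "Hierarchical Decomposition in Linear Economic Models," *Management Science*, 21 (1975), 1029–1039.
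14. NISAN, N. AND SEGAL, I., "The Communication Requirements of Efficient Allocations and Supporting Prices," *Journal of Economic Theory*, 129 (2006), 192–224.
15. O'NEILL, R. P., SOTKIEWICZ, P. M., HOBBS, B. F., ROTHKOPF, M. H. AND STEWART, W. R., "Efficient Market-Clearing Prices in Markets with Nonconvexities," *European Journal of Operational Research*, 164 (2005), 269–285.
16. STARR, R. M., "Quasi-Equilibria in Markets with Non-Convex Preferences," *Econometrica*, 37 (1969), 25–38.
17. TAO, T. AND VU, V. H., *Additive Combinatorics*, Cambridge University Press, Cambridge, 2006.
18. WOLSEY, L. A., "Integer Programming Duality: Price Functions and Sensitivity Analysis," *Mathematical Programming*, 20 (1981), 173–195.

[^1]: For this reason Theorems 1 and 2 and the upper bound of Theorem 4 also apply when some global constraints are inequalities. Bounded negative profits or resource uses are handled by adding a constant.

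[^2]: This is a classical property of negative definite functions; see Berg-Forst [4].

[^3]: The use of Fourier inversion to find a subset with a prescribed sum is classical; see Alon-Freiman [2]. For related passages from fractional to exact subset sums, by other methods, see Conlon-Fox-Pham [8] and Chen-Mao-Zhang [7]. None of their results is used here.
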